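\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for Satellite Attitude Tracking with Stable Embedding and Unknown Constant Disturbance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Ko, Phogat, Petit and Chang on attitude tracking for a fully actuated rigid body that is stably embedded in the quaternions and subject to an unknown constant disturbance. The derivative of their Lyapunov function has one coefficient of indefinite sign, and we bound this coefficient from below by an affine function of the Lyapunov function itself. The analysis then reduces to scalar linear differential inequalities, with no invariant-set argument and no use of the LaSalle--Yoshizawa theorem or Barbalat's lemma. Under an explicit condition on the initial state, weaker than the original one, the proof yields exponential convergence of both the tracking error and the disturbance estimation error. The reference angular velocity need not be bounded.
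\end{abstract}

\section{Introduction}
Attitudes of a rigid body form a curved space, while the most familiar tools of stability theory are formulated in vector spaces. Stable embedding \cite{ChJiPe16,Ch18} reconciles the two by extending the dynamics to an ambient Euclidean space in which the original state space is invariant and attracting. Ko, Phogat, Petit and Chang \cite{KPPC} carried this out for the unit quaternions ${\rm S}^3\subset\mathbb H$ and obtained a tracking controller that rejects an unknown constant disturbance. Their main result, \cite[Theorem~2]{KPPC}, states that the tracking error tends to zero from an explicit set of initial states. Its proof derives the quaternion error dynamics, differentiates a Lyapunov function $V$ along them, establishes the invariance of a shell around ${\rm S}^3$ with an auxiliary Lyapunov function, establishes the invariance of a sublevel set of $V$ inside the shell, and finally invokes the LaSalle--Yoshizawa theorem.

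In this article, we keep the controller and the function $V$, and shorten the argument in three places. First, we differentiate the Euclidean distance between the attitude and its reference, which makes the quaternion error dynamics unnecessary. Second, we express the only coefficient of indefinite sign in $\dot V$ through that same distance. This gives a linear inequality $\dot G\geq h(t)G$ with $h\geq0$ for $G={\rm const}-V$, which replaces the invariant-set argument. Third, we add one square to a multiple of $V$ and obtain a linear inequality $\dot W\leq-2\lambda W$, which replaces the LaSalle--Yoshizawa theorem. Beyond the basic existence theory for ordinary differential equations, the only analytic tool is the integrating factor.

We now place the argument among earlier work. The proof in \cite{KPPC} is the only earlier proof of this theorem known to us. Our Lemma~\ref{lem} rewrites the derivative formulas in \cite[Lemmas~1 and~2]{KPPC} and is proved here from scratch. Attitude stabilization with ${\rm SO}(3)$ embedded in a matrix space is treated in \cite{TeSuBa19} by locating $\omega$-limit sets. Constant disturbances are rejected by other controllers on ${\rm SO}(3)$ in \cite{Le15,LeChEu17}, for references with bounded angular velocity and acceleration. The idea of our third step is not new: Lee \cite[Eq.~(50)]{Le15} subtracts a multiple of the estimation error from the velocity error to prove exponential convergence, and our variable $w$ is adapted from his. It is also a simple instance of making a weak Lyapunov function strict by adding an auxiliary function; see \cite{MaMa09,Pr19}. The contributions of this article are: a) an elementary proof of \cite[Theorem~2]{KPPC} at full strength, and b) from the same proof, a weaker condition on the initial state and an exponential rate, independent of the reference, for all the errors.

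The rest of the paper has three parts. Sec.~\ref{sec:main} contains the whole proof. Sec.~\ref{sec:example} tests the condition on the initial state against exact solutions, and Sec.~\ref{sec:conclusion} concludes.

\section{Main Results}\label{sec:main}
We first fix notation. The quaternions $\mathbb H$ are identified with $\mathbb R^4$, and the pure quaternions with $\mathbb R^3$. The conjugate of $p$ is $p^*$, and the Euclidean inner product $\langle p,q\rangle$ is the scalar part of $p^*q$. Since $(px)^*(py)=|p|^2x^*y$, we have
\begin{equation}\label{quat}
\langle px,py\rangle=|p|^2\langle x,y\rangle,\qquad\text{and in particular}\qquad\langle p,p\Omega\rangle=0,
\end{equation}
for all $p,x,y\in\mathbb H$ and $\Omega\in\mathbb R^3$. Throughout, the gains $\alpha,k_q,k_1,k_\Omega,k_\Delta$ are arbitrary positive constants.

\subsection{Tracking Error of a Rigid Body}
The stably embedded attitude kinematics are
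\begin{equation}\label{kin}
\dot q=\tfrac12q\Omega-\alpha\rho q,\qquad\rho=|q|^2-1,
\end{equation}
where $q\in\mathbb H$ and $\Omega\in\mathbb R^3$. A reference trajectory is a curve $(q_0(t),\Omega_0(t))\in{\rm S}^3\times\mathbb R^3$, $t\geq0$, with $\dot q_0=\frac12q_0\Omega_0$. Because the feedback below contains $\dot\Omega_0$, we take $\Omega_0$ to be locally absolutely continuous, for instance $C^1$. No bound is imposed on it. The tracking errors are
\[
e_q=q_0^*q-1=s+v,\qquad e_\Omega=\Omega-\Omega_0,
\]
where $s$ and $v$ are the scalar and vector parts of $e_q$. Thus $q=q_0(1+e_q)$, and taking norms gives
\begin{equation}\label{rho}
\rho=2s+|e_q|^2=2s+s^2+|v|^2.
\end{equation}
The virtual control $\eta$ of \cite{KPPC} and the deviation $z$ from it are
\begin{equation}\label{eta}
\eta=-k_qv+2\alpha(s+\rho)v,\qquad z=e_\Omega-\eta.
\end{equation}

\begin{lemma}\label{lem}
Along every solution of \eqref{kin}, we have $\dot\rho=-2\alpha|q|^2\rho$ and
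\begin{equation}\label{dist}
\frac{d}{dt}\,\frac12|e_q|^2=\frac12\langle v,z\rangle-\frac{k_q}{2}|v|^2-\alpha\Big(2+\frac32\rho-\frac12|e_q|^2\Big)s^2.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{quat}, $\dot\rho=2\langle q,\dot q\rangle=-2\alpha|q|^2\rho$. Next, take the inner product of $q-q_0=q_0e_q$ with
\[
\dot q-\dot q_0=\tfrac12(q-q_0)\Omega+\tfrac12q_0e_\Omega-\alpha\rho\,q_0(1+e_q).
\]
The first term contributes nothing by \eqref{quat}, and $\langle e_q,1+e_q\rangle=\rho-s$ by \eqref{rho}. Hence, with $e_\Omega=z+\eta$,
\begin{align*}
\frac{d}{dt}\,\frac12|e_q|^2&=\frac12\langle v,e_\Omega\rangle-\alpha\rho(\rho-s)\\
&=\frac12\langle v,z\rangle-\frac{k_q}{2}|v|^2-\alpha\big[\rho(\rho-s)-(\rho+s)|v|^2\big].
\end{align*}
Since $|v|^2=(\rho-2s)-s^2$ and $(\rho+s)(\rho-2s)=\rho(\rho-s)-2s^2$, the bracket equals $(2+\rho+s)s^2$. Finally, $\rho+s=\frac32\rho-\frac12|e_q|^2$ by \eqref{rho}.
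\end{proof}

\subsection{Robust Tracking of a Rigid Body Under Unknown Constant Disturbance}
The angular velocity obeys
\begin{equation}\label{dyn}
\mathbb I\dot\Omega=(\mathbb I\Omega)\times\Omega+\tau+\Delta,
\end{equation}
where the inertia matrix $\mathbb I$ is symmetric and positive definite, $\tau\in\mathbb R^3$ is the control, and $\Delta\in\mathbb R^3$ is an unknown constant. The controller of \cite{KPPC} is
\begin{equation}\label{control}
\tau=-(\mathbb I\Omega)\times\Omega+\mathbb I\big(-k_1v-k_\Omega z+\dot\eta+\dot\Omega_0\big)-\bar\Delta,\qquad
\dot{\bar\Delta}=\frac{k_\Delta}{2k_1}\mathbb I^{-1}z,
\end{equation}
where $\dot\eta$ is the derivative of $\eta$ along \eqref{kin} and the reference. With $e_\Delta=\Delta-\bar\Delta$, equations \eqref{dyn} and \eqref{control} become
\begin{equation}\label{loop}
\dot z=-k_1v-k_\Omega z+\mathbb I^{-1}e_\Delta,\qquad\dot e_\Delta=-\frac{k_\Delta}{2k_1}\mathbb I^{-1}z.
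\end{equation}
The closed loop is thus \eqref{kin} and \eqref{loop}, with $\Omega=\Omega_0+\eta+z$. Its right side is continuous in $t$ and polynomial in $(q,z,e_\Delta)$. Each initial state therefore has a unique maximal solution, and a bounded maximal solution is defined for all $t\geq0$. As in \cite{KPPC}, let
\[
V_{k_1}=\frac12|e_q|^2+\frac1{4k_1}|z|^2,\qquad V=V_{k_1}+\frac1{2k_\Delta}|e_\Delta|^2.
\]

\begin{theorem}\label{thm}
Suppose that, for some $\epsilon\geq0$, the initial state satisfies
\begin{equation}\label{hyp}
|q(0)|^2\geq1-\epsilon\qquad\text{and}\qquad m:=2-\tfrac32\epsilon-V(0)>0.
\end{equation}
Then the solution of \eqref{kin}, \eqref{dyn} and \eqref{control} exists for all $t\geq0$, and
\[
|e_q(t)|+|e_\Omega(t)|+|e_\Delta(t)|\leq C\sqrt{V(0)}\,e^{-\lambda t},
\]
where $C,\lambda>0$ depend only on $m$, $\mathbb I$ and the gains.
\end{theorem}

\begin{proof}
Differentiate $V$ using \eqref{dist} and \eqref{loop}. The terms in $\langle v,z\rangle$ cancel, and so do those in $\langle z,\mathbb I^{-1}e_\Delta\rangle$ because $\mathbb I$ is symmetric. What remains is
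\begin{equation}\label{Vdot}
-\dot V=\alpha\Big(2+\frac32\rho-\frac12|e_q|^2\Big)s^2+\frac{k_q}{2}|v|^2+\frac{k_\Omega}{2k_1}|z|^2.
\end{equation}
By Lemma~\ref{lem}, $\rho(t)=\rho(0)\exp\big(-2\alpha\int_0^t|q|^2\big)\geq-\epsilon$. The factor in parentheses in \eqref{Vdot} is therefore at least $G:=2-\frac32\epsilon-V$, so
\[
\dot G\geq\alpha s^2G,\qquad\text{whence}\qquad G(t)\geq m\exp\Big(\alpha\int_0^ts^2\Big)\geq m.
\]
Returning to \eqref{Vdot}, we obtain
\begin{equation}\label{weak}
\dot V\leq-aV_{k_1},\qquad a=\min\{2\alpha m,\,k_q,\,2k_\Omega\}>0.
\end{equation}
In particular $V<2$, so the solution is bounded and exists for all $t\geq0$.

Now put $w=\mathbb I^{-1}e_\Delta-z$. By \eqref{loop},
\[
\dot w=-w+f,\qquad f=k_1v+(k_\Omega-1)z-\frac{k_\Delta}{2k_1}\mathbb I^{-2}z.
\]
As $f$ is linear in $(v,z)$, there is a constant $b>0$ with $|f|^2\leq bV_{k_1}$. Thus
$\frac{d}{dt}|w|^2=-2|w|^2+2\langle w,f\rangle\leq-|w|^2+bV_{k_1}$, and by \eqref{weak} the function $W=\frac{b+1}{a}V+|w|^2$ satisfies
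\[
\dot W\leq-\big(V_{k_1}+|w|^2\big).
\]
The functions $V$, $W$ and $V_{k_1}+|w|^2$ are positive definite quadratic forms in $(e_q,z,e_\Delta)$, so each is bounded by a constant multiple of each of the others. Hence $\dot W\leq-2\lambda W$ and $V(t)\leq C_1V(0)e^{-2\lambda t}$, where $\lambda,C_1>0$ depend only on $m$, $\mathbb I$ and the gains. This bounds $e_q$, $z$ and $e_\Delta$ as required. It also bounds $e_\Omega$, because $|e_q|<2$ gives $|s+\rho|\leq10$ by \eqref{rho}, and so
\begin{equation}\label{eOmega}
|e_\Omega|\leq|z|+(k_q+20\alpha)|e_q|
\end{equation}
by \eqref{eta}.
\end{proof}

The theorem of Ko, Phogat, Petit and Chang is the following special case.

\begin{corollary}[{\cite[Theorem~2]{KPPC}}]\label{cor}
Let $|\Delta|\leq\delta$ and $\bar\Delta(0)=0$. Let $0<c<2$, $0\leq\epsilon<\min\{2-\sqrt{2c},1\}$ and $k_\Delta>\delta^2/(2c)$. If
\[
\big||q(0)|^2-1\big|\leq\epsilon\qquad\text{and}\qquad V_{k_1}(0)\leq c-\frac{\delta^2}{2k_\Delta},
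\]
then $(e_q(t),e_\Omega(t))\to0$ as $t\to\infty$ along the solution of \eqref{kin}, \eqref{dyn} and \eqref{control}.
\end{corollary}

\begin{proof}
Since $|e_\Delta(0)|\leq\delta$ and $\epsilon^2\leq\epsilon$, we have $V(0)\leq c<\frac12(2-\epsilon)^2\leq2-\frac32\epsilon$. Thus \eqref{hyp} holds.
\end{proof}

\begin{remark}
The disturbance-free result \cite[Theorem~1]{KPPC} needs no separate proof. If $\Delta=0$ and the estimator is replaced by $\bar\Delta\equiv0$, then $V=V_{k_1}$ and \eqref{Vdot} still holds. Under \eqref{hyp}, the inequalities \eqref{weak} and \eqref{eOmega} already give exponential convergence. The set $\{|\rho|\leq\epsilon,\ V_{k_1}\leq c\}$, with $c$ and $\epsilon$ as in Corollary~\ref{cor}, is positively invariant because $|\rho|$ and $V_{k_1}$ do not increase along solutions that start in it.
\end{remark}

\begin{remark}
The form of the LaSalle--Yoshizawa theorem cited in \cite{KPPC}, namely \cite[Theorem~8.4]{Kh02}, asks for a vector field that is locally Lipschitz uniformly in time. The differential equation for $e_q$ contains the term $v\times\Omega_0(t)$, so a direct application requires $\Omega_0$ to be bounded. In addition, the limit $e_\Delta\to0$ is obtained in \cite[Remark~1]{KPPC} from Barbalat's lemma, assuming that $\ddot\Omega_0$ is bounded. Theorem~\ref{thm} needs neither assumption, since $\Omega_0$ does not occur in \eqref{dist} or \eqref{loop}.
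\end{remark}

\section{Exact Solutions}\label{sec:example}
Simulations of the controller are reported in \cite{KPPC}. Here we test condition \eqref{hyp} on a family of exact solutions. Let $\Delta=0$. For any reference trajectory and any real solution $r$ of $\dot r=-\alpha(r^2-1)r$, the curve
\[
q=rq_0,\qquad\Omega=\Omega_0,\qquad\bar\Delta=0
\]
has $v=z=e_\Delta=0$ and solves \eqref{kin} and \eqref{loop}. Its attitude error $e_q=r-1$ tends to zero if and only if $r_0:=r(0)>0$. Also, $V(0)=\frac12(r_0-1)^2$.

In the first case, let $|r_0|\leq1$. The smallest admissible $\epsilon$ is $1-r_0^2$, and it gives $m=r_0(1+r_0)$. On this segment of initial states, \eqref{hyp} therefore holds exactly when the tracking error tends to zero. The failing states $r_0=-1$ and $r_0=0$ have $m=0$, with $\epsilon=0$ and $\epsilon=1$ respectively. Consequently the constant $2$ in \eqref{hyp} cannot be increased and, with that constant fixed, the coefficient $\frac32$ cannot be decreased.

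In the second case, let $\sqrt2\leq r_0<3$. Then \eqref{hyp} holds with $\epsilon=0$, whereas Corollary~\ref{cor} requires $|q(0)|^2<2$. The hypothesis of Theorem~\ref{thm} is thus strictly weaker than the original one.

\section{Conclusion}\label{sec:conclusion}
We have reproved the robust tracking theorem of \cite{KPPC} from one distance computation and three scalar linear relations: $\dot\rho=-2\alpha|q|^2\rho$, $\dot G\geq\alpha s^2G$ and $\dot W\leq-2\lambda W$. For a constant disturbance and initial states satisfying \eqref{hyp}, they give exponential decay of the attitude, velocity and estimation errors, uniformly in the reference. Since $W$ is a strict Lyapunov function, it is a natural starting point for treating slowly varying disturbances, which are examined numerically in \cite{KPPC}.

\begin{thebibliography}{9}
\bibitem{Ch18} Chang, D.E. (2018). On controller design for systems on manifolds in Euclidean space. \emph{International Journal of Robust and Nonlinear Control}, 28(16), 4981--4998.

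\bibitem{ChJiPe16} Chang, D.E., Jim\'enez, F., \& Perlmutter, M. (2016). Feedback integrators. \emph{Journal of Nonlinear Science}, 26(6), 1693--1721.

\bibitem{Kh02} Khalil, H.K. (2002). \emph{Nonlinear Systems}, 3rd ed. Prentice Hall.

\bibitem{KPPC} Ko, W., Phogat, K.S., Petit, N., \& Chang, D.E. Tracking controller design for satellite attitude under unknown constant disturbance using stable embedding. \emph{Journal of Electrical Engineering \& Technology}, doi:10.1007/s42835-020-00622-3. Numbering as in arXiv:2010.01290 (2020).

\bibitem{Le15} Lee, T. (2015). Global exponential attitude tracking controls on ${\rm SO}(3)$. \emph{IEEE Transactions on Automatic Control}, 60(10), 2837--2842. Numbering as in arXiv:1209.2926.

\bibitem{LeChEu17} Lee, T., Chang, D.E., \& Eun, Y. (2017). Semi-global attitude controls bypassing the topological obstruction on ${\rm SO}(3)$. arXiv:1708.07649.

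\bibitem{MaMa09} Malisoff, M., \& Mazenc, F. (2009). \emph{Constructions of Strict Lyapunov Functions}. Springer, London.

\bibitem{Pr19} Praly, L. (2019). Observers to the aid of ``strictification'' of Lyapunov functions. \emph{Systems \& Control Letters}.

\bibitem{TeSuBa19} Tejaswi, K.C., Sukumar, S., \& Banavar, R. (2019). Lyapunov-like functions for attitude control via feedback integrators. arXiv:1903.09841.
\end{thebibliography}

\end{document}
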